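# Minimax Regret of Double Empirical Bayes Estimation: exact values in Wasserstein-open models and a sharp exponential bound in totally bounded ones

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A double empirical Bayes estimator tries to reproduce a posterior expectation when neither the prior nor the likelihood is known. We determine how well this can be done from $K$ independent samples of size $n$, under squared error loss, as $K\to\infty$. For every model that is open in the quadratic Wasserstein distance and every bounded continuous functional, the minimax regret equals the largest Bayes risk in the model. It is attained by discarding all samples but one. For the mean of a distribution on $[0,1]$ the minimax regret is exactly $\{4(1+\sqrt n)^2\}^{-1}$. For distributions of variance at most one in an arbitrarily small Wasserstein neighborhood of the family $N(\theta,1)$ it is exactly $1/n$. In contrast, if the model has bounded means and is totally bounded in total variation, the minimax regret for the mean is at most $2^{-n+o(n)}$. This is the exact rate for every sufficiently large Hölder ball of densities on $[0,1]$. A posterior expectation based on empirical likelihood attains the bound without knowledge of the model, provided that the densities are totally bounded in an $L^2$ space.

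*Some key words:* Empirical Bayes methods; Empirical likelihood; Exchangeability; James–Stein estimator; Minimax regret; Partial identification; Posterior expectation.

## 1. INTRODUCTION

A posterior expectation is computed from a prior and a likelihood. Empirical Bayes methods estimate the prior from parallel samples and take the likelihood as known (Robbins 1956). With a normal likelihood and a normal prior they lead to the James–Stein estimator (Efron & Morris 1973). With a normal likelihood they also attain the Bayes risk in the limit without parametric assumptions on the prior (e.g., Jiang & Zhang 2009). Bayesian empirical likelihood (EL) instead keeps the prior and replaces the likelihood by a nonparametric one (Owen 2001, Lazar 2003).

Vexler, Tao & Hutson (2014) combined the two ideas under the name of double empirical Bayesian estimation. They derived large-sample expansions and proposed a nonparametric analog of the James–Stein estimator. Their proposal raises a question that expansions cannot settle. How close can any estimator come to the posterior expectation formed from the true prior and the true likelihood, when it is given neither? We measure this by the regret, the excess of the risk over the Bayes risk.

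The best guarantee known to us for unrestricted likelihoods goes back to Johns (1957). He regressed one observation of each sample on the others, and so attained the Bayes risk for $n-1$ observations. Ignatiadis et al. (2023) improved on this by averaging over the held-out observation. They report a limiting regret of order $n^{-2}$ or less in regular problems, and of order $n^{-4}$ in the Gaussian/Gaussian model. These results do not say whether any of this loss is necessary.

The difficulty is one of identification. The posterior mean depends on the joint law of $n+1$ observations, whereas only the law of $n$ can be estimated. For binomial data this was noticed by Robbins (1956) and studied by Sivaganesan & Berger (1993) and Ignatiadis & Wager (2022). Li & Yang (2026) showed that the binomial Bayes rule is nevertheless identified up to an exponentially small regret. Conditions under which $n$ observations determine the prior completely were given by Vandermeulen & Scott (2019) for finite mixtures and by Newman (2026) for general ones.

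In this paper we find the minimax regret in nonparametric models where identification fails. The first result is that, in a Wasserstein-open model, infinitely many parallel samples do not reduce the worst-case regret for a bounded continuous functional at all. We construct priors that give the data exactly the same law and have Bayes risks near zero, yet whose posterior expectations disagree as much as independent posterior draws do. The construction works arbitrarily close to the normal model.

The second result is that, in a totally bounded model with bounded means, the held-out observation can be recovered almost entirely. The regret for the mean is then at most $2^{-n+o(n)}$, whatever the dimension or smoothness of the model, and the base 2 cannot be improved.

Several tools are borrowed. Hiding information from $n-1$ observations while revealing it to $n$ is the idea of secret sharing (Shamir 1979). We combine it with a planted-clique second moment calculation and with signed de Finetti representations (Kerns & Székely 2006, Janson et al. 2016). The upper bounds use the duality between moment matching and polynomial approximation (e.g., Wu & Yang 2016). Bogdanov et al. (2019) used that duality to obtain exponential bounds for exchangeable bits.

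The paper is organized as follows. Section 2 treats open models and Section 3 totally bounded ones. Section 4 defines an EL posterior expectation that adapts to the model. Section 5 considers neighborhoods of the James–Stein model, and Section 6 applies the results to rounded data. Section 7 contains concluding remarks. Proofs are in the Appendix.

## 2. MINIMAX REGRET FOR GENERAL FUNCTIONALS IN OPEN MODELS

Let $F_1,\dots,F_K$ be independent draws from a prior $\Pi$ on distributions on the line. Given these, let the $X_{ij}\sim F_j$ be independent, for $i=1,\dots,n$ and $j=1,\dots,K$, where $n\ge2$. Thus $\Pi$ describes both the prior and the likelihood of the usual formulation. We estimate $\theta(F_1)$, where $\theta$ is the mean unless stated otherwise. Whenever risks are considered we assume $EX_{11}^2<\infty$ and $E\theta(F_1)^2<\infty$.

Write $P_i^\Pi=\int F^{\otimes i}\,d\Pi(F)$. A rule $\delta$ has risk
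$$R(\delta,\Pi)=E\{\delta(X_{11},\dots,X_{n1})-\theta(F_1)\}^2 .$$
The posterior expectation $\delta_\Pi$ minimizes it, and the minimum is the Bayes risk $R_n(\Pi)$. For a model $\mathcal F$, that is, a set of distributions, define the minimax regret
$$r_n(\mathcal F)=\inf_{(\hat\theta_K)}\ \sup_{\Pi\text{ on }\mathcal F}\ \limsup_{K\to\infty}\big[E\{\hat\theta_K-\theta(F_1)\}^2-R_n(\Pi)\big],\tag{1}$$
where $\hat\theta_K$ may use all $K$ samples. No uniformity in $\Pi$ is required of the limit.

Suppose that priors $\Pi_1,\dots,\Pi_m$ on $\mathcal F$ have a common $P_n$. Samples $2,\dots,K$ then have the same law under each of them and are independent of $F_1$ and the first sample. Conditioning on these samples gives
$$r_n(\mathcal F)\ge\inf_\delta\frac1m\sum_{a=1}^m\{R(\delta,\Pi_a)-R_n(\Pi_a)\}.\tag{2}$$
The same bound holds for the worst-case regret at each finite $K$. For $m=2$ its right side equals $\frac14\int(\delta_{\Pi_1}-\delta_{\Pi_2})^2dP_n$.

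Let $I$ be a nondegenerate interval, possibly unbounded. Give the distributions on $I$ with finite variance the quadratic Wasserstein distance $d_W$. Openness and continuity refer to this metric space. Let $B_n(\mathcal F)$ be the supremum of $R_n(\Pi)$ over finitely supported priors on $\mathcal F$.

PROPOSITION 1. *Let $\mathcal F$ be a nonempty open model and $\theta$ a continuous functional on it.*

*(a) For every finitely supported prior $\Pi_0$ on $\mathcal F$ and every $\varepsilon>0$, there are finitely supported priors $\Pi_1,\dots,\Pi_m$ on $\mathcal F$ with a common $P_n$ such that*
$$\max_aR_n(\Pi_a)\le\varepsilon,\qquad \inf_\delta\frac1m\sum_{a=1}^mR(\delta,\Pi_a)\ge R_n(\Pi_0)-\varepsilon .$$
*Hence $r_n(\mathcal F)\ge B_n(\mathcal F)$.*

*(b) If $\theta$ is bounded, then $r_n(\mathcal F)=B_n(\mathcal F)=\sup_{\Pi\text{ on }\mathcal F}R_n(\Pi)$. The infimum in* (1) *is attained by estimators that use only the first sample.*

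COROLLARY 1. *For the mean of an arbitrary distribution on $[0,1]$,*
$$r_n=\frac1{4(1+\sqrt n)^2}.$$

This is the minimax risk for a single sample found by Hodges & Lehmann (1950).

*Remark 1.* The distributions in part (a) can be given infinitely differentiable densities. Those in the proof live on a finite set, whose points can be replaced by narrow smooth bumps with disjoint supports. The position within a bump carries no information, and $\theta$ changes arbitrarily little.

## 3. MINIMAX REGRET FOR THE MEAN IN TOTALLY BOUNDED MODELS

Let $\|\cdot\|$ be the total variation norm, which is the $L^1$ norm for densities. Given a Borel partition $A_1,\dots,A_k$ of the line and distributions $\mu_1,\dots,\mu_k$, put $\mathcal AF=\sum_lF(A_l)\mu_l$. The next lemma says that the expectation of a statistic of $n$ observations can be imitated with $n-1$.

LEMMA 1. *For every bounded measurable $\delta$ on $\mathbb R^n$ there is a bounded measurable $\delta^\dagger$ on $\mathbb R^{n-1}$ such that, for all $F$,*
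$$|E_F\delta(X_1,\dots,X_n)-E_F\delta^\dagger(X_1,\dots,X_{n-1})|\le3(n+1)^k\big(\tfrac12+\|F-\mathcal AF\|\big)^n\sup|\delta|.$$

The observation that has been freed is unbiased for $\theta(F)$. When $\|F-\mathcal AF\|$ is small, the statistic
$$\delta(X_1,\dots,X_n)^2-2X_n\delta^\dagger(X_1,\dots,X_{n-1})+X_1X_2\tag{3}$$
therefore estimates the risk of $\delta$ with exponentially small bias. Minimizing its average over the other samples gives the following result.

PROPOSITION 2. *Suppose that the means in $\mathcal F$ lie in $[-H,H]$. Then, for every $\mathcal A$ as above,*
$$r_n(\mathcal F)\le12H^2(n+1)^k\Big(\tfrac12+\sup_{F\in\mathcal F}\|F-\mathcal AF\|\Big)^n .$$
*If each member of $\mathcal F$ is within $\varepsilon\ge0$ of a set that is totally bounded in $\|\cdot\|$, then $\limsup_n r_n(\mathcal F)^{1/n}\le\frac12+2\varepsilon$.*

A one-parameter family already attains the constant $\frac12$.

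PROPOSITION 3. *If $\mathcal F$ contains the densities $f_\phi(x)=1+\cos(2\pi x-\phi)$ on $[0,1]$, for $0\le\phi<2\pi$, then $\liminf_n r_n(\mathcal F)^{1/n}\ge\frac12$.*

COROLLARY 2. *For every $s>0$ there is an $L_0$ such that, for $L\ge L_0$, the densities on $[0,1]$ with $s$-Hölder norm at most $L$ satisfy $r_n=2^{-n+o(n)}$.*

## 4. A DOUBLE EMPIRICAL POSTERIOR EXPECTATION THAT ADAPTS TO THE MODEL

The estimator behind Proposition 2 depends on the model through $\mathcal A$. We now remove this dependence. We use a confidence set of priors, as do Ignatiadis & Wager (2022), defined by an EL band of the type in Owen (1995).

Let $T=\lceil\log K\rceil$ and $\mathcal G=\{i/K:i\in\mathbb Z,\ |i|\le KT\}$, and let $q$ round toward zero onto $\mathcal G$. For $t\in\mathcal G^n$, let $\hat u_t$ be the proportion of samples $j=2,\dots,K$ with $q(X_{ij})\le t_i$ for all $i$. The EL ratio for the probability $u$ of this event is
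$$ELR_t(u)=\big[(u/\hat u_t)^{\hat u_t}\{(1-u)/(1-\hat u_t)\}^{1-\hat u_t}\big]^{K-1},$$
where a factor with exponent zero equals one. Let $\mathcal C$ consist of the priors $\Lambda$ on distributions on $\mathcal G$ such that
$$ELR_t\big(P_n^\Lambda\{x:x\le t\}\big)\ge(K|\mathcal G|^n)^{-1}\quad\text{for all }t\in\mathcal G^n .$$

The set $\mathcal C$ is convex and weakly compact. If it is nonempty, $R(\delta,\Lambda)$ has a saddle point $(\hat\delta,\hat\Lambda)$ over rules $\delta:\mathcal G^n\to[-T,T]$ and $\Lambda\in\mathcal C$. Define $\hat\theta_E=\hat\delta\{q(X_{11}),\dots,q(X_{n1})\}$, with $\hat\theta_E=0$ if $\mathcal C$ is empty. Whenever the denominator is positive,
$$\hat\theta_E=\frac{\int\theta(F)\prod_iF\{q(X_{i1})\}\,d\hat\Lambda(F)}{\int\prod_iF\{q(X_{i1})\}\,d\hat\Lambda(F)}.\tag{4}$$
Thus $\hat\theta_E$ is the posterior expectation under the least favorable prior accepted by the EL band.

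LEMMA 2. *For every $\Pi$ with $EX_{11}^2<\infty$,*
$$\limsup_{K\to\infty}E\{\hat\theta_E-\theta(F_1)\}^2\le\sup\{R_n(\Pi'):P_n^{\Pi'}=P_n^\Pi\}.$$

Let $\rho_i$ be the supremum of $\|P_i^\Pi-P_i^{\Pi'}\|$ over priors $\Pi,\Pi'$ on $\mathcal F$ with a common $P_{i-1}$. It measures the ambiguity in the predictive distribution that remains when the model is known. Let $\rho_i^*$ be the same supremum with $\Pi$ on $\mathcal F$ and $\Pi'$ unrestricted.

PROPOSITION 4. *Suppose that the means in $\mathcal F$ are bounded and that, for some probability measure $\mu$, the members of $\mathcal F$ have densities forming a totally bounded subset of $L^2(\mu)$. Put $\lambda=\limsup_i\rho_i^{1/i}$. Then*
$$\limsup_i(\rho_i^*)^{1/i}=\lambda\le\tfrac12 ,$$
*and the limiting regret of $\hat\theta_E$ is at most $\{\lambda+o(1)\}^n$ as $n\to\infty$, uniformly over priors on $\mathcal F$.*

In these models, knowing the likelihood does not change the exponential rate at which the predictive distribution is identified. The assumptions hold for finite sample spaces, for Hölder balls, and for the $N(\theta,1)$ and Poisson families with bounded means. In particular, $\hat\theta_E$ attains the rate in Corollary 2 for all $s$ and $L\ge L_0$ simultaneously.

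*Remark 2.* The limiting rule of Ignatiadis et al. (2023) is an average of functions of $n-1$ observations, so its risk is determined by $P_n$. By Lemma 2, $\hat\theta_E$ is never worse in the limit. For Bernoulli data with a uniform prior, their limiting regret is $\{3n(n+1)^2(n+2)\}^{-1}$, whereas that of $\hat\theta_E$ is exponentially small.

## 5. NEIGHBORHOODS OF THE JAMES–STEIN MODEL

For the family $N(\theta,1)$ the regret (1) is zero (e.g., Jiang & Zhang 2009). A nonparametric analog of James–Stein estimation is meant for data that depart from this family. What it can achieve depends on how the departure is measured.

COROLLARY 3. *(a) For every $\varepsilon>0$, the model*
$$\big\{F:\operatorname{var}(F)\le1,\ d_W\{F,N(\theta(F),1)\}<\varepsilon\big\}$$
*has $r_n=1/n$, which the sample mean attains. If the means are also restricted to $[-H,H]$ with $H>0$, then $nr_n\to1$.*

*(b) The model*
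$$\big\{F:|\theta(F)|\le H,\ \|F-N(t,1)\|\le\varepsilon\text{ for some }|t|\le H\big\}$$
*has $r_n\le\{\frac12+2\varepsilon+o(1)\}^n$.*

In the first model of part (a), no shrinkage estimator, whether based on EL or not, has smaller worst-case regret than the sample mean, however large $K$ is. Under total variation departures with $\varepsilon<1/4$ and bounded means, the minimax regret remains exponentially small.

## 6. APPLICATION TO ROUNDED DATA

The priors in Proposition 1 store information in the trailing digits of the observations. The next result shows that a logarithmic number of digits is necessary and sufficient for a polynomially large regret.

PROPOSITION 5. *Let $r_{n,b}$ be the minimax regret for the mean of an arbitrary distribution on $\{i2^{-b}:0\le i<2^b\}$. Then:*

*(a) $r_{n,b}\le12\sqrt n\,\exp[-n^2/\{144(n+2^b)\}]$;*

*(b) $r_{n,b}\ge(64n)^{-2}$ if $n\ge16$ and $b\ge4\log_2n+3$;*

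*(c) $r_{n,b}\to\{4(1+\sqrt n)^2\}^{-1}$ as $b\to\infty$.*

By part (a), the regret decays faster than any power of $n$ when $b\le(2-\varepsilon)\log_2n$ for a fixed $\varepsilon>0$. The proof of part (b) is explicit and is the simplest illustration of the mechanism behind Proposition 1.

## 7. DISCUSSION

Whether the true posterior expectation can be learned without a likelihood depends on the fine structure that the model allows. In an open model the minimax regret for a bounded continuous functional is the entire maximal Bayes risk. In a totally bounded model with bounded means, the minimax regret for the mean is exponentially small, with worst-case base exactly 2.

Proposition 1 is a worst-case statement, and its priors are artificial. It does not say that shrinkage is useless at a given prior. It does show that a claim of near-Bayes performance needs some restriction on the model, and that Wasserstein closeness to a parametric family is not enough. It is consistent with the theorem of Johns (1957), because for these priors the Bayes risk collapses at the last observation.

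The exponential upper bounds concern the limit $K\to\infty$. We give no rate in $K$ and do not claim that (4) is computationally practical. We also leave open the gap between $2\log_2n$ and $4\log_2n$ digits in Proposition 5, and the rate for densities that are merely uniformly bounded.

## APPENDIX

A *polynomial of degree at most $i$* is a map $F\mapsto E_Fh(X_1,\dots,X_i)$ with $h$ bounded and measurable. Degrees add under multiplication. The integral of such a polynomial under $\Pi$ is determined by $P_i^\Pi$. We write $qF$ for the image of $F$ under a map $q$.

### Proof of Proposition 1

*Step 1: discretization.* Let $\Pi_0$ have atoms $G_c$ with masses $\pi_c>0$. We call the indices $c$ colors. Choose a finite-valued $q:I\to I$ with $\int\{q(x)-x\}^2dG_c$ small for all $c$. Then $qG_c\in\mathcal F$. A rule based on rounded data is also a rule based on the original data. Replacing each $G_c$ by $qG_c$ therefore lowers $R_n(\Pi_0)^{1/2}$ by at most $\max_c|\theta(qG_c)-\theta(G_c)|$, which is arbitrarily small. So we may assume that all $G_c$ live on a finite set $Y\subset I$.

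Put $\theta_c=\theta(G_c)$ and $H=1+\max_c|\theta_c|$. Fix an integer $m$ and $\zeta\in(0,1)$. Choose $h>0$ such that $d_W(G,G_c)\le2h$ implies $G\in\mathcal F$ and $|\theta(G)-\theta_c|\le\zeta$.

Replace each $y\in Y$ by $N$ points of $I$ within $h$ of $y$, all distinct, and call $y$ their parent. Let $\mathcal X$ be the set of these points. Let $\tilde G_c$ spread the mass $G_c\{y\}$ evenly over the points with parent $y$.

Choose $\alpha\in(0,1)$ with $\alpha\operatorname{diam}(Y)^2\le h^2$. Call a distribution on $\mathcal X$ *$c$-close* if its image under the parent map is within $2\alpha$ of $G_c$ in $\|\cdot\|$. Such a distribution is within $2h$ of $G_c$ in $d_W$.

On $\mathcal X^n$ define
$$Q=\sum_c\pi_c\tilde G_c^{\otimes n},\qquad \pi(c\mid x)=\pi_c\tilde G_c^{\otimes n}(x)/Q(x).$$
The probability $\pi(c\mid x)$ depends only on the parents of the $x_i$, and not on $N$. The $Q$-average of the variance of $\theta_c$ under $\pi(\cdot\mid x)$ is $R_n(\Pi_0)$.

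*Step 2: a random coloring.* Give each unordered $n$-tuple $x$ with $Q(x)>0$ an independent color $S(x)\sim\pi(\cdot\mid x)$. For $M>n$, call $z\in\mathcal X^M$ *admissible for $c$* if its entries are distinct, they lie in the support of $\tilde G_c$, and their empirical distribution $\hat G_z$ is $c$-close. For admissible $z$ put
$$w_S(c,z)=\prod_{J\subset\{1,\dots,M\},\,|J|=n}\frac{1\{S(z_J)=c\}}{\pi(c\mid z_J)},\tag{A1}$$
and put $w_S(c,z)=0$ otherwise. The factors in (A1) are independent with mean one. Any product of some of them is bounded by a constant $C_M$ that does not depend on $N$.

Let $\Lambda_S$ be the measure obtained by placing mass $\pi_c\tilde G_c^{\otimes M}(z)w_S(c,z)$ on $\hat G_z$, for each pair $(c,z)$. It is carried by uniform distributions on monochromatic sets. Define
$$\nu_S(c,x)=\sum_z\pi_c\tilde G_c^{\otimes M}(z)w_S(c,z)\hat G_z^{\otimes n}(x),\qquad \nu_S^*(c,x)=Q(x)1\{S(x)=c\}.$$
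We claim that
$$\lim_{M\to\infty}\limsup_{N\to\infty}E\|\nu_S-\nu_S^*\|=0.\tag{A2}$$

Let $\nu_S^\circ$ be defined like $\nu_S$, but with sampling from $z$ without replacement. The expected mass of $\Lambda_S$ is at most one, so $E\|\nu_S-\nu_S^\circ\|\le n^2/M$. Since $w_S$ is symmetric in $z$,
$$\nu_S^\circ(c,x)=\pi_c\tilde G_c^{\otimes n}(x)\,E_Uw_S\{c,(x,U)\}=\nu_S^*(c,x)\,v_S(c,x).$$
Here $U\sim\tilde G_c^{\otimes(M-n)}$, and $v_S(c,x)$ is the $U$-average of $w_S\{c,(x,U)\}$ with the factor $J=\{1,\dots,n\}$ omitted. It is independent of $S(x)$.

Tuples $x$ with ties have $v_S=0$ and total $Q$-mass at most $n^2/N$. Consider any other $x$ with $\pi(c\mid x)>0$. The mean $Ev_S(c,x)$ is the probability that $(x,U)$ is admissible. By the law of large numbers it tends to one, uniformly in $x$, in the iterated limit of (A2).

Every remaining factor involves a point of $U$. Two admissible extensions $U,U'$ with no common point therefore involve disjoint families of tuples, and their products are independent. Hence $\operatorname{var}\{v_S(c,x)\}\le C_M^2M^2/N$. It follows that
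$$E\|\nu_S^\circ-\nu_S^*\|=\sum_{c,x}Q(x)\pi(c\mid x)E|v_S(c,x)-1|\to0,$$
which proves (A2).

*Step 3: many colorings.* Take independent colorings $S_1,\dots,S_m$ and put
$$D=\sum_xQ(x)\min_d\frac1m\sum_a(d-\theta_{S_a(x)})^2 .$$
Then $0\le D\le H^2$ and $ED=(1-1/m)R_n(\Pi_0)$. By (A2) and Markov's inequality, for every $\eta>0$ there are $M$, $N$ and a realization of the colorings such that
$$\sum_a\|\nu_{S_a}-\nu_{S_a}^*\|\le\eta,\qquad D\ge(1-1/m)R_n(\Pi_0)-\zeta.\tag{A3}$$

*Step 4: making the laws exactly equal.* Fix one color $c$. We claim that every symmetric signed measure $\sigma$ on $\mathcal X^n$ equals $\int G^{\otimes n}d\Gamma(G)$ for a finitely supported signed measure $\Gamma$ on $c$-close distributions, with $\|\Gamma\|\le C\|\sigma\|$. The constant $C$ depends only on $n$ and $\alpha$.

Indeed, by polarization, the symmetrization of the point mass at $x$ is
$$\frac1{n!}\sum_{\emptyset\ne J\subset\{1,\dots,n\}}(-1)^{n-|J|}|J|^n\,\hat G_{x_J}^{\otimes n}.$$
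For any $G$ on $\mathcal X$, the map $t\mapsto\{(1-t)\tilde G_c+tG\}^{\otimes n}$ has degree at most $n$ in $t$. Its value $G^{\otimes n}$ at $t=1$ is thus a fixed linear combination of its values at $t=0,\alpha/n,\dots,\alpha$. At these points the mixture is $c$-close, which proves the claim.

Apply the claim to $\sigma_a=Q-\sum_c\nu_{S_a}(c,\cdot)$ to obtain $\Gamma_a$. By (A3), $\gamma=\sum_a\|\Gamma_a\|\le C\eta$. Set
$$\Pi_a=(1+\gamma)^{-1}\Big(\Lambda_{S_a}+\Gamma_a+\sum_{b=1}^m|\Gamma_b|\Big).$$
These measures are nonnegative and finitely supported on $\mathcal F$. For every $a$,
$$P_n^{\Pi_a}=(1+\gamma)^{-1}\Big(Q+\sum_b\int G^{\otimes n}d|\Gamma_b|(G)\Big).$$
So they are probability measures with a common $P_n$.

Only rules with values in $[-H,H]$ need be considered, and for these the loss is at most $4H^2$. In $R(\delta,\Pi_a)$, discard the correction, which has mass at most $2\gamma$. Then replace $\theta(\hat G_z)$ by $\theta_c$ and $\nu_{S_a}$ by $\nu_{S_a}^*$. This gives
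$$\Big|R(\delta,\Pi_a)-\sum_xQ(x)\{\delta(x)-\theta_{S_a(x)}\}^2\Big|\le4H\zeta+4H^2(1+3C)\eta=:\beta .$$
The rule $\delta(x)=\theta_{S_a(x)}$ shows that $R_n(\Pi_a)\le\beta$. Averaging over $a$ shows that every rule has average risk at least $D-\beta$. Choose $m$ large, then $\zeta$ small, then $\eta$ small. Together with (2), this proves part (a).

*Step 5: part (b).* Choose finite-valued maps $q_K:I\to I$ with $q_K(x)\to x$ and $|q_K(x)|\le|x|+\text{constant}$. Let $\mathcal F_K$ consist of the members of $\mathcal F$ supported on the range of $q_K$. On this finite sample space, the rules bounded by $\sup|\theta|$ form a compact convex set. The risk is convex and continuous in the rule and affine in the prior. By the minimax theorem, some such rule $\delta_K$ has risk at most $B_n(\mathcal F)$ throughout $\mathcal F_K$.

Apply $\delta_K$ to the rounded first sample. For each $F\in\mathcal F$ we have $q_KF\in\mathcal F_K$ eventually, and $\theta(q_KF)\to\theta(F)$. The upper limit of the risk at $F$ is therefore at most $B_n(\mathcal F)$. By boundedness and Fatou's lemma, the same holds under every prior. Hence $r_n(\mathcal F)$ and every $R_n(\Pi)$ are at most $B_n(\mathcal F)$. ∎

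### Proof of Corollary 1

The rule $(\sqrt n\,\bar X+\frac12)/(\sqrt n+1)$ has risk
$$\frac{\operatorname{var}(F)+\{\frac12-\theta(F)\}^2}{(1+\sqrt n)^2}\le\frac1{4(1+\sqrt n)^2},$$
with equality for Bernoulli distributions. For these it is the Bayes rule under the $\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$ prior. The Bayes risk depends only on the first $n+1$ moments of the prior, which a finitely supported prior can match. Now apply Proposition 1. ∎

### Proof of Lemma 1

The Laguerre polynomial $L_m$ has leading coefficient $(-1)^m/m!$ and satisfies $|L_m(u)|\le e^{u/2}$ for $u\ge0$ (Szegő 1975, §7.21). For a word $a\in\{1,\dots,k\}^i$ with letter counts $m_1,\dots,m_k$, put
$$w_a(F)=\prod_{l=1}^k(-1)^{m_l}m_l!\,(2i)^{-m_l}L_{m_l}\{2iF(A_l)\},$$
with $w_a=1$ for the empty word. Then $w_a(F)$ differs from the monomial $\prod_lF(A_l)^{m_l}$ by a polynomial of degree at most $i-1$. Also $|w_a|\le\{e/(2i)\}^i\prod_lm_l!$.

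There are at most $(i+1)^{k-1}$ count vectors, each shared by $i!/\prod_lm_l!$ words. Since $i!\le e\sqrt i\,(i/e)^i$,
$$\sum_a|w_a(F)|\le3(i+1)^k2^{-i}.$$

Put $D_F=F-\mathcal AF$ and define a signed measure on $\mathbb R^n$ by
$$W(F)=\sum_{J\subset\{1,\dots,n\}}\ \sum_{a\in\{1,\dots,k\}^J}w_a(F)\bigotimes_{i\in J}\mu_{a_i}\otimes\bigotimes_{i\notin J}D_F ,\tag{A4}$$
where factor $i$ occupies coordinate $i$. By the binomial theorem, $\|W(F)\|\le3(n+1)^k(\frac12+\|D_F\|)^n$.

With the monomials in place of the $w_a$, the sum (A4) equals $(\mathcal AF+D_F)^{\otimes n}=F^{\otimes n}$. Hence $\int\delta\,d\{F^{\otimes n}-W(F)\}$ is a polynomial of degree at most $n-1$. It therefore has the form $E_F\delta^\dagger$. ∎

### Proof of Proposition 2

We prove a slightly more general statement. Suppose that every bounded $\delta$ has a bounded $\delta^\dagger$ with $|E_F\delta-E_F\delta^\dagger|\le\omega\sup|\delta|$ on $\mathcal F$. Then
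$$r_n(\mathcal F)\le4H^2\omega.\tag{A5}$$

Let $\delta_1,\delta_2,\dots$ enumerate the step functions on rational rectangles with rational values in $[-H,H]$. They are dense in $L^2(P_n^\Pi)$ among rules with values in $[-H,H]$, for every $\Pi$. Let $U_l$ be the statistic (3) for $\delta_l$, without its last term. Then
$$|EU_l+E\theta(F_1)^2-R(\delta_l,\Pi)|\le2H^2\omega .$$

Let $\bar U_l$ be the average of $U_l$ over samples $2,\dots,K$. Apply to the first sample the rule that minimizes $\bar U_l$ over $l\le L_K$. Here $L_K\to\infty$ so slowly that $K^{-1}\sum_{l\le L_K}(1+\sup|\delta_l^\dagger|)^2\to0$. Since $EX_{11}^2<\infty$, summing variances gives $E\max_{l\le L_K}|\bar U_l-EU_l|\to0$. The limiting risk is thus at most $R(\delta_l,\Pi)+4H^2\omega$ for every $l$. This proves (A5), and Lemma 1 gives the first assertion.

For the second, fix $\eta>0$, take a finite $\eta$-net of the totally bounded set, and let $\mu$ be the average of its members. Approximate their densities by simple functions. This gives a partition such that, with $\mu_l=\mu(\cdot\mid A_l)$, we have $\|G-\mathcal AG\|\le\eta$ on the net. Since $\mathcal A$ is a contraction, $\|F-\mathcal AF\|\le2\varepsilon+3\eta$ on $\mathcal F$. Let $n\to\infty$ and then $\eta\to0$. ∎

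### Proof of Proposition 3 and Corollary 2

The mean of $f_\phi$ is $\theta(\phi)=\frac12-\sin\phi/(2\pi)$. The likelihood $\ell_x(\phi)=\prod_if_\phi(x_i)$ is a trigonometric polynomial of degree $n$. Its highest harmonic is $2^{1-n}\cos(n\phi-s)$, where $s=2\pi\sum_ix_i$.

Give $\phi$ the two prior densities $\{1\pm\cos(n+1)\phi\}/(2\pi)$. Both yield the marginal density $p(x)=(2\pi)^{-1}\int\ell_x(\phi)\,d\phi$. The highest harmonic of $\theta(\phi)\ell_x(\phi)$ is $-2^{-n}\sin\{(n+1)\phi-s\}/(2\pi)$. The two posterior means therefore differ by $2^{-n}\sin s/\{2\pi p(x)\}$, and (2) gives
$$r_n(\mathcal F)\ge\frac{4^{-n}}{16\pi^2}\int_{[0,1]^n}\frac{\sin^2s}{p(x)}\,dx .$$

Fix $\beta>\frac12$. Since $\int_0^1\log f_\phi=-\log2$, there is an $\eta>0$ with $\int_0^1\log(f_\phi+\eta)<\log\beta$. Apply the uniform law of large numbers to the equicontinuous family $\log(f_\phi+\eta)$. It shows that $p(x)\le\max_\phi\ell_x(\phi)\le\beta^n$ outside a set of Lebesgue measure $o(1)$. As $\int\sin^2s\,dx=\frac12$, the last integral is at least $\{\frac12-o(1)\}\beta^{-n}$. Letting $\beta\downarrow\frac12$ proves Proposition 3.

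A Hölder ball is totally bounded by the Arzelà–Ascoli theorem, and it contains all the $f_\phi$ if its radius is large enough. Corollary 2 now follows from Propositions 2 and 3. ∎

### Proof of Lemma 2

Let $\Pi_K$ be the law of $qF_1$. Chernoff's bound for binomial proportions and a union bound over $t$ give $\mathrm{pr}(\Pi_K\notin\mathcal C)\le2/K$. If $\Pi_K\in\mathcal C$, Pinsker's inequality shows that, for every $\Lambda\in\mathcal C$, the distribution functions of $P_n^\Lambda$ and $P_n^{\Pi_K}$ differ by at most
$$\eta_K=\{2\log(K|\mathcal G|^n)/(K-1)\}^{1/2}.$$

Let $b_K$ be the supremum of $R_n(\Lambda)$ over all priors on distributions on $\mathcal G$ with this property. When $\Pi_K\in\mathcal C$, the saddle point satisfies $R(\hat\delta,\Pi_K)\le R_n(\hat\Lambda)\le b_K$. Hence
$$E\{\hat\theta_E-\theta(qF_1)\}^2\le b_K+8T^2/K .$$
Also $E\{\theta(qF_1)-\theta(F_1)\}^2\le E\{q(X_{11})-X_{11}\}^2\to0$. It remains to bound $\limsup b_K$.

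Take any sequence $\Lambda_K$ of priors allowed in the definition of $b_K$. Then $P_n^{\Lambda_K}\to P_n^\Pi$ weakly. The second moments also converge, since they differ from those under $\Pi_K$ by at most $2T^2\eta_K\to0$. The laws of the exchangeable sequences $(X_1,X_2,\dots)$ generated by $\Lambda_K$ are therefore tight, with uniformly integrable squared coordinates. By de Finetti's theorem, every subsequence has a further subsequence converging to the law generated by some $\Pi'$ with $P_n^{\Pi'}=P_n^\Pi$.

For a bounded continuous $\delta=\delta(X_1,\dots,X_n)$, along this subsequence,
$$R_n(\Lambda_K)\le E_{\Lambda_K}\{(\delta-X_{n+1})(\delta-X_{n+2})\}\to R(\delta,\Pi').$$
Such rules are dense in $L^2(P_n^{\Pi'})$, so the upper limit of $R_n(\Lambda_K)$ along the subsequence is at most $R_n(\Pi')$. ∎

### Proof of Proposition 4

Let the means lie in $[-H,H]$, and fix $\eta>0$. By total boundedness there is a partition $A_1,\dots,A_k$ such that, with $\mu_l=\mu(\cdot\mid A_l)$, the density of $D_F$ has $L^2(\mu)$ norm at most $\eta$ for all $F\in\mathcal F$. Lemma 1 gives $\rho_i\le6(i+1)^k(\frac12+\eta)^i$. Since $\eta$ is arbitrary, $\lambda\le\frac12$.

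Choose $C\ge1$ with $\rho_i<C(\lambda+\eta)^i$ for all $i\ge1$. Fix $\Pi$ on $\mathcal F$ and write $\|\cdot\|_2$ for the norm of $L^2(\Pi)$.

Let $g(F)$ be the probability that $i$ observations have given cell counts. Let $w$ be its residual after projection onto the closure of the polynomials of degree at most $i-1$. If $w\neq0$, the measures $w^+\Pi$ and $w^-\Pi$ have equal mass, which is at most $\|w\|_2$. After normalization they are priors on $\mathcal F$ with a common $P_{i-1}$. Therefore
$$\|w\|_2^2=\int gw\,d\Pi\le\|w\|_2\,\rho_i .$$
Divide by the number of words having those counts. We obtain polynomials $w_a$, each differing from its monomial by a polynomial of lower degree, such that
$$\sum_{a\in\{1,\dots,k\}^i}\|w_a\|_2\le C(i+1)^k(\lambda+\eta)^i .$$

Put $r=\lfloor n/2\rfloor-1$, and form (A4) on $\mathbb R^r$ with these new $w_a$. Let $\mathcal B$ be any finite Borel partition of the line, and let $W_b(F)$ be the mass that this signed measure gives to a cell $b\in\mathcal B^r$. By the Cauchy–Schwarz inequality, omitting $\mu$-null cells,
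$$\sum_{B_1,\dots,B_j\in\mathcal B}\Big\|w_a\prod_iD_F(B_i)\Big\|_2\le\Big\{\int w_a^2\sum_{B_1,\dots,B_j}\prod_i\frac{D_F(B_i)^2}{\mu(B_i)}\,d\Pi\Big\}^{1/2}\le\eta^j\|w_a\|_2 .$$
Consequently
$$\sum_b\|W_b\|_2\le\omega_r:=C(r+1)^k(\lambda+2\eta)^r .$$

Now let $\Pi'$ be any prior with $P_n^{\Pi'}=P_n^\Pi$. Since $2r\le n$, each $W_b$ has the same norm in $L^2(\Pi')$ as in $L^2(\Pi)$. For a cell $b\times b'\times b''$ of $\mathcal B^{n+1}$ with $b,b'\in\mathcal B^r$, the difference
$$F^{\otimes(n+1)}(b\times b'\times b'')-W_bW_{b'}F^{\otimes(n+1-2r)}(b'')$$
has degree at most $n$. It therefore integrates to zero under $\Pi-\Pi'$. Summing absolute values over cells and taking the supremum over $\mathcal B$ gives
$$\|P_{n+1}^\Pi-P_{n+1}^{\Pi'}\|\le\sup_{\mathcal B}\sum_{b,b'}\int|W_bW_{b'}|\,d(\Pi+\Pi')\le2\omega_r^2 .$$
Thus $\rho_{n+1}\le\rho_{n+1}^*\le2\omega_r^2$, which proves the first assertion.

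For the regret, repeat the argument with $\theta(F)F^{\otimes n}$ in place of $F^{\otimes(n+1)}$. The product of $\theta$ and a polynomial of degree at most $n-1$ has an integral determined by $P_n$. So does $\theta^2W_b^2$, because $2r+2\le n$. Hence the norm of $\theta W_b$ under either prior is at most $H\|W_b\|_2$, and
$$\Big\|\int\theta(F)F^{\otimes n}d(\Pi-\Pi')\Big\|\le2H\omega_r^2 .$$
In the risk of $\delta_\Pi$, only the cross term can differ between the two priors. Since $|\delta_\Pi|\le H$,
$$R_n(\Pi')\le R(\delta_\Pi,\Pi')\le R_n(\Pi)+4H^2\omega_r^2 .$$
Lemma 2 completes the proof, because $C$ and $k$ do not depend on $\Pi$ and $\eta$ is arbitrary. ∎

### Proof of Corollary 3

In part (a), the sample mean has risk at most $1/n$. The submodel with variance less than one is open. It contains the whole family $N(t,\sigma^2)$ when $\sigma<1$ is close enough to one. Discretizing a diffuse normal prior gives finitely supported priors on this family with Bayes risk arbitrarily close to $\sigma^2/n$. Apply Proposition 1(a) and let $\sigma\uparrow1$.

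When the means are bounded, use a fixed finitely supported prior for $\sqrt n\,t$. For large $n$ it places $t$ in $(-H,H)$, and $n$ times its Bayes risk does not depend on $n$. The same argument then gives $nr_n\to1$.

Part (b) follows from Proposition 2. ∎

### Proof of Proposition 5

*(a)* Put $k=2^b$ and $c=n/\{24(n+k)\}$. Let $p_1,\dots,p_k$ be the point probabilities and $u_l=np_l/c$. For a sample $x$ with counts $m_l$, the polynomial
$$W_x=\prod_lm_l!\,(c/n)^{m_l}\binom{u_l}{m_l}$$
differs from $\prod_lp_l^{m_l}$ by a polynomial of degree at most $n-1$. So (A5) applies with any bound $\omega$ on $\sum_x|W_x|$.

For $u\ge0$, the coefficient $\binom uj$ can be negative only if $j>u+1$, and then its absolute value is at most one. Hence
$$\sum_{j\ge0}c^j\Big|\binom uj\Big|\le(1+c)^u+4c^2\le(1+c)^ue^{4c^2}.$$
Using $\log(1+c)\le c-c^2/3$, we get
$$\sum_x|W_x|\le n!\,n^{-n}(1+c)^{n/c}e^{4kc^2}\le3\sqrt n\,e^{-nc/3+4kc^2}\le3\sqrt n\,e^{-nc/6}.$$
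This proves part (a).

*(b)* Take a field $\mathbb F$ whose order $s$ is a power of two with $n^2\le s<2n^2$. Label its elements $0,\dots,s-1$. Let $\chi:\mathbb F\to\{-1,1\}$ take each value equally often. Draw a polynomial $\psi$ over $\mathbb F$ uniformly among those of degree at most $n-1$. Let $S$ be the value of $\chi$ at its coefficient of degree $n-1$.

Given $\psi$, generate each observation from a triple $(y,t,z)$ of one of two kinds:

- With probability $1-1/n$, $y$ is a fair bit, $t$ is independent and uniform on $\mathbb F$, and $z=\psi(t)$.
- With probability $1/n$, $(t,z)$ is uniform on $\mathbb F^2$ and $y=(1\pm S)/2$.

The observation is $X=(s^2y+st+z)/(2s^2)$, which lies on the grid and determines the triple. The two signs define priors $\Pi_+$ and $\Pi_-$.

These priors have a common $P_n$. To see this, condition on the kinds and on the $t_i$. If no observation is of the second kind, the sign plays no part. Otherwise $\psi$ is evaluated at no more than $n-1$ points. Its values there are independent of the fair sign $S$, so replacing $S$ by $-S$ leaves the law of the data unchanged.

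Up to a common additive constant, $\theta=\pm S/(4n)+\xi$ with $|\xi|\le1/(4s)$. If the $t_i$ are distinct, let $\hat S$ be the value of $\chi$ at the coefficient of degree $n-1$ of the polynomial interpolating the $(t_i,z_i)$. Otherwise put $\hat S=0$. For distinct $t_i$, we have $\hat S=S$ if all observations are of the first kind. If some observation is of the second kind, $\hat S$ is a fair sign independent of $S$. Under either prior, therefore,
$$E(S\hat S)\ge(1-1/n)^n\{1-n^2/(2s)\}\ge\tfrac18 .$$
For $n\ge16$ it follows that
$$\int(\delta_{\Pi_+}-\delta_{\Pi_-})\hat S\,dP_n\ge\frac1{16n}-\frac1{2n^2}\ge\frac1{32n}.$$
Since $|\hat S|\le1$, the Cauchy–Schwarz inequality and (2) prove part (b).

*(c)* In the proof of Proposition 1 with $I=[0,1]$, the points of $\mathcal X$ may be chosen to be dyadic rationals in $[0,1)$. All the priors constructed there then live on the grid for large $b$. The proof of Corollary 1 supplies $\Pi_0$ and the matching upper bound. ∎
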